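# THE STATISTICAL COST OF GAUSSIAN PRIORS FOR SIGMOIDAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The worst-case risk of two-layer networks, estimated by complexity regularization with a Gaussian prior on the weights, is determined up to logarithmic factors. The sigmoid is analytic in a strip and has exponential tails, the response is dichotomous, the loss is clipped squared error or logistic, and the criterion is globally minimized. For targets of smoothness $r$ that depend on $p$ linear combinations of the inputs, a prior of fixed variance gives the rate $n^{-2r/(2r+p+2)}$, although $n^{-2r/(2r+p)}$ is attainable. For targets with a bounded first Fourier moment it gives $n^{-2/5}$ in every fixed dimension, although $n^{-1/2}$ is attainable. These rates are unchanged if the term that counts parameters is deleted from the criterion. They also hold for the Bayes posterior with a geometric prior on the width, and their square roots are the worst-case rates for classification. We further determine the risk when the weight penalty has any multiplier between $0$ and $\sqrt n$.

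## I. INTRODUCTION

Barron [1] selects the size and the weights of a network by adding $\lambda C_n(f)/n$ to the empirical loss. He bounds the risk by an index of resolvability and leaves the rate of that index open. For a network with $m$ units and parameter vector $\theta\in\mathbf R^k$, his suggestion of a Gaussian prior with fixed variance $\sigma_0^2$ gives

$$C_n(f)=\frac k2\log n+\frac k2\log(2\pi\sigma_0^2)+\frac{\|\theta\|^2}{2\sigma_0^2}-\log P(m),\tag{1}$$

where $P$ is a prior on the size. The term $\|\theta\|^2$, now called weight decay, is presented in [1] as a computational convenience, and $(k/2)\log n$ is regarded as the main term.

We show that for two-layer networks (one hidden layer) with sigmoids such as $\tanh$, the roles are reversed. On the classes named in the abstract, the parameter count can be removed without changing the exponent of the worst-case risk, while the Gaussian term costs exactly two dimensions. The reason is that an analytic unit needs input weights of order $N$ to contribute at frequency $N$. Each of the roughly $N^p$ units required at that frequency is therefore charged $N^2$ rather than $\log n$. Our lower bounds apply to the estimator itself, so no sharper analysis can improve the exponents.

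Bartlett [5] showed that the size of the weights can replace their number in bounds on generalization. The closest results on rates are those of Yang and Zhou [6]. They prove that weight decay in two-layer ReLU networks of arbitrarily large width is nearly minimax for smoothness $r<(d+3)/2$ in dimension $d$. Path-norm control with the $s$th power of the ReLU reaches $r<s+(d+1)/2$ [7]. Deeper networks with smooth units and a width chosen according to $n$ reach every $r$ [8]. A by-product of our result is that tuned weight decay reaches every $r$ with one hidden layer, a fixed sigmoid, and no limit on the width.

Nearly minimax upper bounds are also known for Gaussian priors with tuned variances [9] and for heavy-tailed priors on deep networks [10]. Coulson and Wells [11] show that fixed-scale ReLU priors fail to be exactly minimax for a normal mean vector. We know of no earlier determination of the rate for criterion (1) or for the corresponding posterior.

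Section II finds the cost of approximation in terms of $\|\theta\|^2$. The estimators are defined in Section III and their risk is determined in Section IV. Section V treats classification.

## II. THE COST OF NETWORK APPROXIMATION

Throughout, $h$ is nondecreasing and nonconstant, approaches its limits at $\pm\infty$ exponentially fast, and extends to a bounded analytic function on a strip about the real axis. Examples are $\tanh$, the logistic function, and the normal distribution function. On $Q=[0,1]^d$ we consider

$$f_\theta(x)=\sum_{j=1}^m\beta_jh(\alpha_j\cdot x+b_j),\qquad m\ge1.\tag{2}$$

The vector $\theta$ lists all $k=(d+2)m$ parameters, $\|\theta\|$ is its Euclidean norm, and $S(\theta)=m+\|\theta\|^2$.

The class $\mathcal F$ of real-valued targets is one of the following.

*The Hölder class*, for $r>0$ and $1\le p\le d$, consists of the functions $g(Ux)$, where $U$ is a $p\times d$ matrix with orthonormal rows and $\|g\|_{C^r(\mathbf R^p)}\le1/2$. For $r=j+\sigma$ with $j$ an integer and $0<\sigma\le1$, this norm bounds the derivatives of order at most $j$ and the $\sigma$-Hölder constants of those of order $j$.

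*The Fourier class* [2] consists of the functions $\int e^{i\omega\cdot x}F(d\omega)$ with $\int(1+|\omega|)\,|F|(d\omega)\le1/2$. **For this class, all formulas are to be read with $r=p=1$.**

We write $\|\cdot\|_{\mathcal F}$ for the defining norm, applied in the Hölder case to functions of $x_1,\dots,x_p$. Both norms satisfy $\|fg\|_{\mathcal F}\le C\|f\|_{\mathcal F}\|g\|_{\mathcal F}$. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$.

Positive constants $c,C,c_1,\dots$ depend only on $h,d,r,p$ and on the fixed constants in the definition of the estimator. In this section $A\lesssim B$ means $A\le C(\log N)^CB$. In later sections $\log n$ replaces $\log N$. We write $A\approx B$ if $A\lesssim B\lesssim A$.

A *link* is a Lipschitz function $\Phi$ with $0\le\Phi'(z)\le1/(1+z^2)$ almost everywhere. A *slab* is a set $\{x\in Q:i/N\le x_1\le j/N\}$ with integers $0\le i<j\le N$.

**Approximation Cost Theorem:** *There is a constant $c_1\ge1$ such that the following hold for all large integers $N$, with $L=\log N$.*

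*(a) For each $f^*\in\mathcal F$ and each probability measure $\mu$ on $Q$, there is a network with $\|f_\theta-f^*\|_\mu\lesssim N^{-r}$ and $S(\theta)\lesssim N^{p+2}$.*

*(b) For each link $\Phi$ there is a function $u$ of $x_1,\dots,x_p$, with $|u|\le1$ and $\|u\|_{\mathcal F}\le CN^r$, that has two properties on every slab $\Omega$. It is at least $3/4$ on a fraction at least $c$ of $\Omega$, and*

$$\Big|\int_\Omega u\,\Phi(f_\theta)\,dx\Big|\le L^{-2}\Big(\int_\Omega\Phi(f_\theta)^2dx\Big)^{1/2}+N^{-r-1}\tag{3}$$

*for every network, of any width, with $\|\theta\|^2\le B_N:=N^{p+2}L^{-c_1}$.*

**Remarks:** Part (b) says that networks whose cost is slightly below $N^{p+2}$ are almost uncorrelated with a certain pattern of frequency $N$. The reduction of analytic units with bounded weights to polynomials is used for lower bounds by Attali [12]. Optimal approximation in terms of the number of analytic units is due to Mhaskar [13]. The integral representation below is of the type introduced in [14], and the sampling argument is that of Maurey, as used in [2]. For the theorems of Bernstein and Jackson, see [15].

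The proof uses three lemmas, in which $0<\tau\le1/2$.

**Lemma 1:** *If $A\ge1$ and $|\alpha|\le A$, then $h(\alpha\cdot x+b)$ is uniformly within $\tau|\alpha|$ on $Q$ of a polynomial in $\alpha\cdot x$ of degree at most $CA\log(A/\tau)$.*

*Proof.* Let $\alpha\ne0$. Since $h'$ is bounded on a strip, the function $t\mapsto[h(\sqrt d|\alpha|t+b)-h(b)]/|\alpha|$ is analytic and bounded by $C$ in the ellipse with foci $\pm1$ and sum of semiaxes $1+c/A$. By Bernstein's theorem, it is within $CA(1+c/A)^{-D}$ on $[-1,1]$ of a polynomial of degree $D$. Set $t=\alpha\cdot x/(\sqrt d|\alpha|)$. ∎

Let $z^\tau$ denote $z$ clipped to $[-1/\tau,1/\tau]$. Every link satisfies $|\Phi(z)-\Phi(z^\tau)|\le\tau$.

**Lemma 2:** *For $B\ge1$, the functions $f_\theta^\tau$ with $\|\theta\|^2\le B$ and arbitrary width have a $\tau$-net, in the uniform norm on $Q$, of log-cardinality at most $CB^{d/(d+2)}\log^{d+1}(B/\tau)$.*

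*Proof.* Let $A=B^{1/(d+2)}$ and call a unit steep if $|\alpha_j|>A$. There are at most $B/A^2$ steep units. Their parameters lie in $[-\sqrt B,\sqrt B]$, and rounding these to multiples of $c\tau/B^2$ changes the network by at most $\tau/4$. The logarithm of the number of possible results is at most $C(B/A^2)\log(B/\tau)$.

Now use $\sum|\beta_j||\alpha_j|\le B/2$. It shows that the steep units sum to a function bounded by $CB$. With Lemma 1, it also shows that the other units sum, within $\tau/4$, to a constant plus a polynomial that is bounded by $CB$ and has degree $D\le CA\log(B/\tau)$. The constant can be restricted to size $CB+1/\tau$ without changing the clipped function. We thus need a $\tau/2$-net of a ball of radius $C(B+1/\tau)$ in a normed space of dimension at most $(D+1)^d$. Its log-cardinality is at most $C(D+1)^d\log(B/\tau)$. Finally, $A^d=B/A^2=B^{d/(d+2)}$. ∎

**Lemma 3:** *Let $N\ge2$ and let $g(x)=\mathrm{Re}\sum_\omega a_\omega e^{i\omega\cdot x}$ be a finite sum. Suppose the frequencies lie in a $p$-dimensional subspace $V$, with $|\omega|\le N$ and $\sum|a_\omega|\le N^{p/2}$. Then $g$ is uniformly within $\tau$ on $Q$ of a network with*

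$$m\le CN^p\log^p(N/\tau),\qquad S(\theta)\le CN^{p+2}\log^{p+2}(N/\tau).$$

*Proof.* The function $\psi(z)=h(z+1)-h(z)$ decays exponentially and has positive integral. Fix $t>0$ such that $\hat\psi=\int\psi(z)e^{-itz}dz\ne0$. Then

$$e^{i\omega\cdot x}=\hat\psi^{-1}\int\psi(\omega\cdot x/t+b)\,e^{-itb}\,db.$$

Truncate this integral at $|b|\le A:=C(N+\log(N/\tau))$ and replace it by a Riemann sum. This gives a network within $\tau/2$ of $g$, with $\alpha_j\in V$, $|\alpha_j|\le N/t$, $|b_j|\le A+1$, and $v:=\sum|\beta_j|\le CN^{p/2}A$.

By Lemma 1, each unit is within $\tau/(4v+4)$ of a polynomial of degree at most $CN\log(N/\tau)$ in the projection of $x$ on $V$. These polynomials lie in a space of dimension $D\le CN^p\log^p(N/\tau)$. By Carathéodory's theorem, their combination with coefficients $\beta_j$ equals a combination of at most $D+1$ of them whose absolute coefficients sum to at most $v$. Replace these polynomials by their units again. The total error is at most $\tau$, and $\|\theta\|^2\le v^2+C(D+1)A^2$. ∎

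*Proof of (a).* In the Hölder case, multiply $g$ by a smooth cutoff equal to one on the ball of radius $\sqrt d$, and extend it periodically. Jackson's theorem gives a trigonometric polynomial of degree $N$ in each of $p$ variables with uniform error at most $CN^{-r}$. This polynomial is bounded by $C$, so by Parseval and Cauchy–Schwarz its absolute coefficients sum to at most $CN^{p/2}$. Apply Lemma 3 with $CN$ in place of $N$ and $\tau=N^{-r}$.

In the Fourier case, discard the frequencies above $N$, with error at most $1/N$. Split the rest into $O(\log N)$ blocks, namely $|\omega|\le1$ for $j=0$ and $2^{j-1}<|\omega|\le2^j$ for $j\ge1$. Block $j$ has mass at most $2^{-j}$. Sample $J=\lceil N^24^{-j}\rceil$ frequencies independently from the normalized restriction of $|F|$ to the block. This gives an unbiased estimate of the block's contribution by $J$ cosines of amplitude at most one, with pointwise variance at most $4^{-j}/J\le N^{-2}$. Some outcome therefore has $L^2(\mu)$ error at most $1/N$. Apply Lemma 3 to each cosine, with $p=1$ and $\tau=N^{-3}$. The block then has error $O(1/N)$ and cost $S\lesssim J8^j\lesssim N^3$. Sum over the blocks. ∎

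*Proof of (b), Hölder case.* Take a smooth $\varphi$ supported inside $(0,1)^p$, with $|\varphi|\le1$, equal to $1$ on one ball and to $-1$ on another. With $x'=(x_1,\dots,x_p)$ and independent random signs $s_i$, put

$$u(x)=\sum_{i\in\{0,\dots,N-1\}^p}s_i\,\varphi(Nx'-i).$$

All the required properties except (3) hold for any signs.

For a fixed bounded $w$ on $[0,1]^p$ and a slab $\Omega'$ of that cube, $\int_{\Omega'}uw=\sum s_iw_i$ with $\sum w_i^2\le N^{-p}\int_{\Omega'}w^2$. By Hoeffding's inequality, the bound

$$\Big|\int_{\Omega'}uw\Big|\le L^{-2}\Big(\int_{\Omega'}w^2\Big)^{1/2}\tag{4}$$

fails with probability at most $2\exp(-N^p/(2L^4))$.

Fixing $x_{p+1},\dots,x_d$ turns $f_\theta$ into a network in $p$ variables with squared norm at most $(d+1)B_N$. For these networks Lemma 2, with $\tau=N^{-r-2}$, gives a net of log-cardinality at most $CN^pL^{p+1-c_1p/(p+2)}$. This is $o(N^p/L^4)$ for large $c_1$. There are at most $N^2$ slabs, so some choice of signs satisfies (4) for all slabs and all $w=\Phi(g)$ with $g$ in the net.

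Each section of $\Phi(f_\theta)$ is within $2\tau$ of such a $w$, so it satisfies (4) with an added $4\tau$. Integration over $x_{p+1},\dots,x_d$ and Cauchy–Schwarz give (3). ∎

*Proof of (b), Fourier case.* Take $u=\cos2\pi Nx_1$, $c_1=32$, $A=NL^{-8}$, and $\tau=N^{-3}$. As before, it suffices to prove (3) with the other variables fixed, so assume $d=1$.

By Lemma 1, the units with $|\alpha_j|\le A$ sum, within $\tau$, to a polynomial of degree at most $CNL^{-7}$. There are at most $B_N/A^2=NL^{-16}$ other units. Each of these, multiplied by its $\beta_j$, is within $\tau/N$ of a constant on either side of an interval of length $CL/A$. The union $I$ of those intervals has length at most $CL^{-7}$.

Cut $\Omega\setminus I$ at the turning points of the polynomial. We obtain $J\le CNL^{-7}$ intervals, on each of which $\Phi(f_\theta)$ is within $2\tau$ of a monotone function. Let $w$ be the resulting function on $\Omega\setminus I$.

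For $t>0$, each of the sets $\{w>t\}$ and $\{w<-t\}$ is a union of at most $J$ intervals and has measure at most $\|w\|_2^2/t^2$. The integral of $u$ over any interval is at most $1/N$ in absolute value. Hence

$$\Big|\int_{\Omega\setminus I}uw\Big|\le2\int_0^\infty\min\Big(\frac JN,\frac{\|w\|_2^2}{t^2}\Big)dt=4\|w\|_2\sqrt{J/N}.$$

Using Cauchy–Schwarz on $\Omega\cap I$, we bound the left side of (3) by $CL^{-7/2}(\int_\Omega\Phi(f_\theta)^2)^{1/2}+C\tau$. This suffices for large $N$. ∎

## III. ESTIMATION CRITERIA

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)$, where $X$ has distribution $\mu$ on $Q$ and $Y\in\{-1,1\}$. Write $\eta(x)=E[Y\mid X=x]$.

### Loss Functions

We treat the two losses for which the classification theorem of [1] uses a linear complexity penalty. For the squared error, $T(z)$ is $z$ clipped to $[-1,1]$ and $\ell(y,z)=(y-T(z))^2$. For the logistic loss, $T=\tanh$ and $\ell(y,z)=-yz+\log(e^z+e^{-z})$. In both cases the target $f^*$ is defined by $\eta=T(f^*)$, and the risk of an estimator $\hat f$ is

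$$E\|T(\hat f)-\eta\|_\mu^2.$$

For the squared error this is the risk bounded in [1, eq. (11)]. For the logistic loss, since $|f^*|\le1/2$, it is within constant factors of the squared Hellinger risk bounded in [1, eq. (12)].

Fix $|z_0|\le1/2$ and put $\Delta(y,z)=\ell(y,z)-\ell(y,z_0)$ and $v=T(z)-T(z_0)$. If $Y$ has mean $T(z_0)$, then

$$E\Delta(Y,z)\le(z-z_0)^2,\qquad Ee^{-\Delta(Y,z)/4}\le1-v^2/32.\tag{5}$$

For the squared error, $\Delta=v^2-2v(Y-z_0)$, and Hoeffding's lemma bounds the second expectation by $e^{-v^2/8}$. For the logistic loss, the first bound follows from $(\log\cosh)''\le1$. The Hellinger affinity $Ee^{-\Delta/2}$ is at most $1-v^2/16$, and Jensen's inequality gives the second bound.

We also use three facts that follow directly from the formulas. The loss is $4$-Lipschitz in $z$. It satisfies $\ell(y,z)\ge\ell(y,z^\tau)-\tau$. For a suitable $c$, the function $z\mapsto c\,y\,e^{-\Delta(y,z)/4}$ is a link.

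### Complexity Regularization

**Definition:** A *penalized estimator* is $\hat f=f_{\hat\theta}$, where $\hat\theta$ is a measurable choice that comes within $\gamma$ of the infimum of

$$\sum_{i=1}^n\ell(Y_i,f_\theta(X_i))+\gamma\|\theta\|^2+\kappa(m).\tag{6}$$

The infimum is over all widths and all parameters that are multiples of $\delta$, where $\delta=0$ allows all real values. The quantities $\gamma,\kappa,\delta$ are nonrandom and may depend on $n$. For a fixed constant $K$, they satisfy

$$0<\gamma\le\sqrt n,\qquad0\le\kappa(m)\le K\gamma m\log n,\qquad\delta^2\le K\gamma/n.\tag{7}$$

For large $n$, the estimator of [1] with complexity (1) is the case $\gamma=\lambda/(2\sigma_0^2)$ and $\delta=1/\sqrt n$, provided $P(m)\ge e^{-Cm}$. Weight decay alone is the case $\kappa=0$, $\delta=0$. The summability condition of [1] does not cover that case.

Given $\theta$, form $\tilde\theta$ by adding to its coordinates independent variables of mean zero and size at most $\delta$. Unbiased random rounding to the grid is an example. Since $h,h',h''$ are bounded, the $j$th term of (2) then has variance at most $C\delta^2(1+\beta_j^2)$ and bias at most $C\delta^2|\beta_j|$. Therefore

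$$E(f_{\tilde\theta}(x)-f_\theta(x))^2\le C\delta^2S(\theta)+C\delta^4S(\theta)^2,\qquad\|\tilde\theta\|^2\le CS(\theta).\tag{8}$$

Now fix a reference function $f_0$ with $|f_0|\le1/2$. For the lower bound it will differ from $f^*$. Put

$$\Lambda(f)=\sum_{i=1}^n[\ell(Y_i,f(X_i))-\ell(Y_i,f_0(X_i))],\qquad H(f)=1-Ee^{-[\ell(Y,f(X))-\ell(Y,f_0(X))]/4}.$$

Comparing $\hat\theta$ in (6) with the random rounding of any fixed $\theta$ gives

$$E[\Lambda(\hat f)+\gamma\|\hat\theta\|^2]\le E\Lambda(f_{\tilde\theta})+C\gamma S(\theta)\log n.\tag{9}$$

The next lemma replaces the summability condition. Its exponential moment argument follows [16], [17].

**Lemma 4:** *Let $n$ be large and $\gamma\ge n^{-2/d}$. For every distribution of $(X,Y)$ there is a random variable $W\ge0$ with $EW\lesssim\gamma+\gamma^{-d/2}$ such that, simultaneously for all networks,*

$$4nH(f_\theta)\le\Lambda(f_\theta)+\tfrac12\gamma\|\theta\|^2+W.$$

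*Proof.* For fixed $g$ we have $E\exp(nH(g)-\Lambda(g)/4)=e^{nH(g)}(1-H(g))^n\le1$. For $j\ge0$, let $G_j$ be the net of Lemma 2 with $B=2^j$ and $\tau=1/n$. The variable

$$Z=\sup_{j\ge0}\max_{g\in G_j}\big[nH(g)-\Lambda(g)/4-\log|G_j|-j-1\big]$$

has $Ee^Z\le1$, and hence $EZ_+\le1$.

Given $\theta$, take the least $j$ with $\|\theta\|^2\le B=2^j$, so that $B\le1+2\|\theta\|^2$. Choose $g\in G_j$ within $\tau$ of $f_\theta^\tau$. The three facts following (5) give $\Lambda(f_\theta)\ge\Lambda(g)-5$ and $|H(f_\theta)-H(g)|\le C/n$. Thus

$$4nH(f_\theta)-\Lambda(f_\theta)-\tfrac12\gamma\|\theta\|^2\le4Z_++\Big[CB^{d/(d+2)}\log^{d+1}(nB)-\tfrac14\gamma(B-1)\Big].$$

For $B\ge n^4$ the bracket is negative, because $\gamma\ge B^{-1/(2d)}$ and $1/(2d)<2/(d+2)$. For $B<n^4$, Young's inequality shows that it is $\lesssim1+\gamma^{-d/2}\le2(\gamma+\gamma^{-d/2})$. ∎

Together with (9), the lemma gives, for every fixed $\theta$,

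$$E\big[4nH(\hat f)+\tfrac12\gamma\|\hat\theta\|^2\big]\le E\Lambda(f_{\tilde\theta})+C\gamma S(\theta)\log n+EW.\tag{10}$$

## IV. RATES OF CONVERGENCE

Let $\rho_n$ be the supremum of the risk over all distributions on $Q\times\{-1,1\}$ with $f^*\in\mathcal F$.

**Network Rate Theorem:** *Let $h$ and $\mathcal F$ be as in Section II. For either loss, all large $n$, and every penalized estimator satisfying (7),*

$$\rho_n\approx\Big(\frac\gamma n\Big)^{2r/(2r+p+2)}+\min\Big(1,\frac{\gamma^{-d/2}}n\Big).\tag{11}$$

*If $\gamma$ is constant, there is moreover a single $f^*\in\mathcal F$ for which, with $X$ uniform on $Q$, the risk is $\approx n^{-2r/(2r+p+2)}$ for all large $n$.*

**Remarks:** For complexity (1) with fixed $\lambda$ and $\sigma_0$, the network used in Step 1 below shows that the index of resolvability is $\lesssim n^{-2r/(2r+p+2)}$. The risk bounds (11) and (12) of [1] are therefore attained, up to logarithms, at a fixed target.

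The slow rate is caused by the prior. In the Hölder case, the approximating network has $m\lesssim N^p$ units and weights of size polynomial in $N$. With a code that spends $O(\log n)$ bits on each such weight, the theorem of [1] gives the minimax rate $n^{-2r/(2r+p)}$ [4] up to logarithms. In the Fourier case, Barron [3] obtains $(n^{-1}\log n)^{1/2}$ with a different code, whereas (1) gives $n^{-2/5}$.

Minimizing (11) over $\gamma$ gives the rate

$$n^{-2r/(2r+p')},\qquad p'=p+\frac{2(d-p)}{d+2},\tag{12}$$

at $\gamma=n^{-2p'/(d(2r+p'))}$. Thus tuned weight decay is nearly minimax on the Hölder class for every $r$ when $p=d$, and for no $r$ when $p<d$. On the Fourier class its best rate is $n^{-(2d+4)/(5d+4)}$, which is slower than $n^{-1/2}$ for $d\ge5$.

The lower bound for the second term of (11), on which (12) depends, uses a discrete distribution for $X$. The suppressed powers of $\log n$ depend on $d$.

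*Proof.* Put $\varepsilon=(\gamma/n)^{r/(2r+p+2)}$. Then $n\varepsilon^2=\gamma\varepsilon^{-(p+2)/r}$, and $\gamma\le\sqrt n$ implies $\gamma\le n^{1-c}\varepsilon^2$. Note also that $T^{-1}(\eta)\in\mathcal F$ whenever $\|\eta\|_{\mathcal F}$ is below a small constant. For $T=\tanh$ this follows from the power series of $T^{-1}$ and the product inequality for the norm.

*Step 1: The upper bound.* The risk is at most $4$, so assume $\gamma\ge n^{-2/d}$. Take $f_0=f^*$, and take $\theta$ from part (a) of the Approximation Cost Theorem with $N=\lceil\varepsilon^{-1/r}\rceil$. Then $\gamma S(\theta)\lesssim n\varepsilon^2$ and $\delta^2S(\theta)\lesssim\varepsilon^2$. By (5) and (8), $E\Lambda(f_{\tilde\theta})\lesssim n\varepsilon^2$ and $H(f)\ge\|T(f)-\eta\|_\mu^2/32$. So (10) gives

$$nE\|T(\hat f)-\eta\|_\mu^2+\gamma E\|\hat\theta\|^2\lesssim n\varepsilon^2+\gamma^{-d/2}.\tag{13}$$

*Step 2: A pattern that the estimator ignores.* Suppose that

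$$\gamma^{-d/2}\le n\varepsilon^2(\log n)^{-c_2},\tag{14}$$

where $c_2$ is a large constant chosen below. This implies $\gamma\ge n^{-2/d}$. Let $X$ be uniform on $Q$, and set

$$N=\lceil\varepsilon^{-1/r}(\log n)^{c_1}\rceil,\qquad a=cN^{-r},$$

so that $a\approx\varepsilon$. Take for $f_0$ the constant $T^{-1}(-a/2)$. With $z_0=f_0$, put

$$\Phi(z)=\tfrac12\big(e^{-\Delta(1,z)/4}-e^{-\Delta(-1,z)/4}\big).$$

This is a constant multiple of a link, and $|\Phi(z)|\le C|T(z)+a/2|$. For the logistic loss, the last bound follows from $|t^{1/4}-1|\le|t-1|$ applied to the likelihood ratios.

Let $u$ be the function supplied for this link by part (b), and let $\eta=a(u-1/2)$. For small $c$ in the definition of $a$, we have $f^*\in\mathcal F$. Write $D(f)=\|T(f)+a/2\|_\mu$. Conditional expectations over $Y$ are affine in $\eta$, so (5) gives

$$H(f)\ge\frac{D(f)^2}{32}-a\int_Qu\,\Phi(f)\,dx.$$

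If $\|\theta\|^2\le B_N$, then (3) with $\Omega=Q$ yields

$$H(f_\theta)\ge\frac{D^2}{32}-Ca(L^{-2}D+N^{-r-1})\ge\frac{D^2}{64}-Ca^2L^{-4}.$$

If $\|\theta\|^2>B_N$, Cauchy–Schwarz still yields $H(f_\theta)\ge D^2/64-Ca^2$. In that case the penalty covers the deficit, because $N^{2r+p+2}\ge(n/\gamma)(\log n)^{3c_1}$ implies $na^2=o(\gamma B_N)$. Hence every network satisfies

$$4nH(f_\theta)+\tfrac12\gamma\|\theta\|^2\ge\frac n{16}D(f_\theta)^2-Cna^2L^{-4}.\tag{15}$$

On the right side of (10), use a network with one unit that equals the constant $f_0$. It has $\alpha=0$, a fixed $b$ with $h(b)\ne0$, and $S(\theta)\le C$. By (5) and the Lipschitz bound, the conditional mean of $\Delta(Y,z)$ under $\eta$ is at most $(z-f_0)^2+4a|z-f_0|$. Hence (8) gives $E\Lambda(f_{\tilde\theta})\le C(\gamma+a\sqrt{n\gamma})$.

Since $\gamma\le n^{1-c}\varepsilon^2$ and $a\approx\varepsilon$, the entire right side of (10) is $o(na^2)$ once $c_2$ in (14) is large enough. Combining this with (15), we obtain

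$$E\|T(\hat f)+a/2\|_\mu^2=o(a^2).\tag{16}$$

The estimator thus stays close to the constant $-a/2$. Since $\|\eta+a/2\|_\mu=a\|u\|_\mu\ge ca$, its risk is at least $ca^2\approx\varepsilon^2$. This proves (11) under (14).

*Step 3: Noise that the estimator fits.* If (14) fails, then $\gamma\le n^{-c}$ and $\varepsilon^2\lesssim\min(1,\gamma^{-d/2}/n)$. It remains to bound the risk below by the latter quantity. For a large constant $c_3\ge2$, set

$$N=\big\lfloor\min(\gamma^{-1/2},n^{1/d})(\log n)^{-c_3}\big\rfloor,\qquad M=N^d.$$

Let $X$ be uniform on the $M$ points of $\{0,1/N,\dots,(N-1)/N\}^d$. Let $Y$ be an independent fair sign, so that $f^*=0$, and take $f_0=0$.

Let $n_x$ be the number of observations at $x$, and let $Z_x$ be the sum of their responses. Since $n/M\ge(\log n)^2$, Chernoff's bound gives $E\max_xn_x\le3n/M$. Also $EZ_x^2=n/M$ and $EZ_x^4\le4(n/M)^2$, so Hölder's inequality gives $E|Z_x|\ge\frac12\sqrt{n/M}$.

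Consider $v(x)=\frac16\sqrt{M/n}\,\mathrm{sgn}(Z_x)$. Its discrete Fourier expansion has frequencies of size at most $CN$ and absolute coefficients summing to at most $N^{d/2}$. Apply Lemma 3 with $p=d$ and $\tau=1/n$, and then round using (8). Because $\gamma N^{d+2}\le M(\log n)^{-2c_3}$, for large $c_3$ we obtain for each sample an admissible network $f$ whose penalty in (6) is $o(M)$ and for which $\|f-v\|_\mu^2=o(M/n)$. Both bounds are uniform over samples.

With $t=1$ for the squared error and $t=1/2$ for the logistic loss,

$$-2t\,y\,T(z)\le\ell(y,z)-\ell(y,0)\le t(z^2-2yz).\tag{17}$$

Moreover, any function $g$ satisfies

$$\Big|\sum_iY_ig(X_i)\Big|\le\Big(M\sum_xZ_x^2\Big)^{1/2}\|g\|_\mu,\qquad\text{where }E\sum_xZ_x^2=n.\tag{18}$$

The bound on $\max n_x$ gives $E\sum_if(X_i)^2\le M/12+o(M)$. The bound on $E|Z_x|$, with (18) applied to $f-v$, gives $E\sum_iY_if(X_i)\ge M/12-o(M)$. By (17), $E\Lambda(f)\le-M/24+o(M)$. Comparison with $f$ in (6) now gives $E\Lambda(\hat f)\le-M/25$.

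On the other hand, (17), (18), and Cauchy–Schwarz give

$$E\Lambda(\hat f)\ge-2\big(nM\,E\|T(\hat f)\|_\mu^2\big)^{1/2}.$$

The risk is therefore at least $cM/n\approx\min(1,\gamma^{-d/2}/n)$. This completes the proof of (11).

*Step 4: A single target.* Let $\gamma$ be constant and let $X$ be uniform on $Q$. For large $l$, let $N_l=2^l$, and let $u_l$ be the function supplied by part (b) for $N_l$ and the link $T/2$.

Let $\chi_l(x_1)$ be a translate and dilate of one fixed smooth cutoff, supported in $(1/(l+1),1/l)$ and equal to one on the middle half of that interval. Then $\|\chi_l\|_{\mathcal F}\le l^{c_4}$, and $\chi_l=1$ on a slab $\Omega_l$ of measure at least $cl^{-2}$. Put

$$\eta=\sum_{l\ge l_0}a_l\chi_lu_l,\qquad a_l=l^{-c_4-2}N_l^{-r}.$$

Its norm is at most $C\sum_{l\ge l_0}l^{-2}$, so $f^*\in\mathcal F$ for large $l_0$.

On $\Omega_l$ we have $\eta=a_lu_l$. If $\|\theta\|^2\le B_{N_l}$, expanding the square and using (3) gives

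$$\int_{\Omega_l}(T(f_\theta)-\eta)^2dx\ge a_l^2\big(cl^{-2}-(\log N_l)^{-4}\big)-4a_lN_l^{-r-1}\ge l^{-C}N_l^{-2r}.$$

By (13), $E\|\hat\theta\|^2\lesssim\varepsilon^{-(p+2)/r}$. By Markov's inequality, there is an $l\ge l_0$ with $N_l\lesssim\varepsilon^{-1/r}$ such that $\|\hat\theta\|^2\le B_{N_l}$ with probability at least $1/2$. The risk is therefore $\gtrsim\varepsilon^2$ for every large $n$. ∎

Averaging over the posterior, in place of minimizing the criterion, does not improve the rate.

**Posterior Rate Theorem:** *Let $h$ and $\mathcal F$ be as in Section II, and use the logistic likelihood. Under the prior, let $m$ have a fixed geometric distribution on $\{1,2,\dots\}$, and given $m$ let the parameters be independent $N(0,\sigma_0^2)$ with $\sigma_0$ fixed. If $\hat f$ is drawn from the posterior, then $\rho_n\approx n^{-2r/(2r+p+2)}$. The same holds when $\eta$ is estimated by the posterior mean of $\tanh f_\theta$.*

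*Proof.* Steps 1 and 2 use the estimator only through (9). We verify (9) with $\delta=1/\sqrt n$ and a small constant $\gamma$, for which (14) holds.

Write $\pi$ for the prior, $\Pi$ for the posterior, and $\mathrm{KL}$ for relative entropy. For small $\gamma$,

$$\int e^{\gamma\|\theta\|^2}d\pi=\sum_mP(m)(1-2\gamma\sigma_0^2)^{-(d+2)m/2}<\infty.$$

The variational formula for relative entropy then gives $\gamma\int\|\theta\|^2d\Pi\le\mathrm{KL}(\Pi\|\pi)+C$. The same formula shows that $\Pi$ minimizes $\int\Lambda(f_\theta)d\nu+\mathrm{KL}(\nu\|\pi)$ over probability measures $\nu$.

Take for $\nu$ the law of $\tilde\theta$, with perturbations uniform on $[-\delta,\delta]$. Then

$$\mathrm{KL}(\nu\|\pi)=-\log P(m)-k\log(2\delta)+\frac k2\log(2\pi\sigma_0^2)+\frac{E\|\tilde\theta\|^2}{2\sigma_0^2}\le CS(\theta)\log n,$$

and (9) follows. By Jensen's inequality, the risk bound in (13) and the relation (16) both pass to the posterior mean. ∎

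## V. CLASSIFICATION

The classification theorem of [1] bounds the excess probability of error by the square root of the index of resolvability. A lower bound on the squared error does not by itself show that this is sharp, since a poor estimate may still have the correct sign. Relation (16) shows that the sign is wrong as well.

**Classification Rate Theorem:** *Let $h$ and $\mathcal F$ be as in Section II. Let $\hat\eta$ be $T(\hat f)$ for a penalized estimator with constant $\gamma$ and either loss, or one of the two estimators of $\eta$ in the Posterior Rate Theorem. Classify by the sign of $\hat\eta$. Over all distributions with $f^*\in\mathcal F$, the supremum of the expected probability of error minus the Bayes probability of error is*

$$\approx n^{-r/(2r+p+2)}.$$

*The lower bound holds with $X$ uniform on $Q$.*

On the Hölder class, the minimax rate for classification is $n^{-r/(2r+p)}$ up to logarithms [18]. On the Fourier class, the theorem gives $n^{-1/5}$, whereas the estimator of [3] achieves $n^{-1/4}$ up to logarithms.

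*Proof.* The excess probability of error is the integral of $|\eta|$ over the set where the decision disagrees with the sign of $\eta$. On that set $|\eta|\le|\hat\eta-\eta|$, so the expected excess is at most $\sqrt{\rho_n}$.

For the lower bound, take the distribution of Step 2. On a set of measure at least $c$ we have $u\ge3/4$, and hence $\eta\ge a/4$. By (16) and Markov's inequality, the set where $\hat\eta\ge0$ has expected measure $o(1)$. The expected excess is therefore at least $(c-o(1))a/4\approx n^{-r/(2r+p+2)}$. ∎
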